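# A Mermin–Wagner Theorem for Stochastic Approximation with Applications in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent extensions of the Robbins–Siegmund theorem show that stochastic approximation with iterate-dependent Markovian noise, including linear $Q$-learning, converges to a bounded set. Inside that set a run may chatter forever. We ask whether the *distribution* of the iterate nevertheless comes to rest. The answer is decided by square-summability of the learning rates, in the direction opposite to the usual one. Suppose the updates contain Gaussian noise and the learning rates are regular with $\sum_t\alpha_t^2=\infty$. We prove that the laws of consecutive iterates differ by $O\big(\alpha_t(\sum_{k\le t}\alpha_k^2)^{-1/2}\big)$ in total variation, whatever the mean ODE does inside the set. Hence every limit law of the last iterate is invariant for the ODE. The last iterate converges in distribution if its possible limit sets are equilibria, cycles, or other uniquely ergodic sets. For every square-summable schedule, these conclusions fail on an explicit instance of linear $Q$-learning. With Gaussian reward noise and $\alpha_t\propto t^{-1/4}$, the last iterate of linear $Q$-learning solves the projected Bellman equation in expectation up to $O(t^{-1/4})$.

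## 1. Introduction

When the mean ODE of a stochastic approximation algorithm is globally asymptotically stable (GAS), one expects the iterates to converge to a point. Several basic reinforcement learning (RL) algorithms have no GAS ODE. Linear SARSA can chatter (Gordon, 1996). For linear $Q$-learning with the tamed Gibbs policy, the general guarantee is boundedness (Meyn, 2024; Liu, Xie and Zhang, 2025). Liu, Xie and Zhang (2026) extend the Robbins–Siegmund theorem to such algorithms. With square-summable learning rates, they obtain convergence rates in three modes: almost surely, with high probability, and in $L^p$. In each mode the limit is a ball.

Chattering does not rule out a fourth mode, convergence in distribution. Every run may circle forever while the law of the iterate $w_t$ converges. This law is what a learning curve averaged over independent runs measures. We therefore ask when the law of the last iterate comes to rest inside the ball, and make two contributions.

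(i) For stochastic approximation with a Gaussian noise component and regular learning rates, the dividing line is $\sum_t\alpha_t^2=\infty$. Under this condition the speed of the law, measured in total variation per unit of ODE time, is $O\big((\sum_{k\le t}\alpha_k^2)^{-1/2}\big)$ (Theorem 3). Inside the ball the mean field need only be Lipschitz, and it may be chaotic. If $\sum_t\alpha_t^2<\infty$, the law can follow a limit cycle forever (Theorem 2).

(ii) For linear $Q$-learning with Gaussian reward noise, the expected projected Bellman residual of the last iterate vanishes at an explicit rate, under the assumptions known to give boundedness (Theorem 8). An eleven-state MDP shows that the condition $\sum_t\alpha_t^2=\infty$ is exact (Theorem 9).

Regarding (i), invariance of limit points is known for *time averages* of the iterates (Benaïm and Schreiber, 2000). To our knowledge, it was not known for the law of a single iterate with a general mean field, and Theorem 2 shows that it is false under the classical Robbins–Monro conditions. Regarding (ii), the existing general rates control only the distance to a ball. The title refers to the theorem of Mermin and Wagner (1966), in which a divergent sum of small fluctuations restores a continuous symmetry. Here the symmetry is translation of ODE time.

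## 2. Background

We study the recursion
$$w_{t+1}=w_t+\alpha_t\big(H(w_t,Y_{t+1})+G(Y_{t+1})\xi_{t+1}\big).\tag{SA}$$
Here $w_0\in\mathbb R^d$ is deterministic, $Y_t$ takes values in a finite set $\mathcal Y$, and $G(y)\in\mathbb R^{d\times m}$. Given the past $\mathcal F_t$, we draw $Y_{t+1}\sim P_{w_t}(Y_t,\cdot)$ and, independently, $\xi_{t+1}\sim N(0,I_m)$. Thus $Z_t\doteq(w_t,Y_t)$ is a time-inhomogeneous Markov chain.

**Assumption 2.1.** The matrices $P_w$ are irreducible and aperiodic, they have a common pattern of zeros, and their nonzero entries are uniformly bounded away from zero. Moreover,
$$\|P_w-P_{w'}\|\le \frac{C\|w-w'\|}{1+\|w\|+\|w'\|}.$$

Let $\pi_w$ be the stationary distribution of $P_w$, and let $h(w)\doteq\sum_y\pi_w(y)H(w,y)$.

**Assumption 2.2.** Each $H(\cdot,y)$ is Lipschitz, and $\langle w,h(w)\rangle\le-c_1\|w\|^2+c_2$ for some $c_1,c_2>0$.

For $G=0$, this is the setting of Section 5 of Liu, Xie and Zhang (2026) with the Euclidean norm. We have added the conditions on the zero and nonzero entries, which hold in their application.

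**Assumption LR.** The learning rates are positive and nonincreasing, $\sum_t\alpha_t=\infty$, and $\theta_t\doteq\ln(\alpha_t/\alpha_{t+1})$ satisfies
$$t\theta_t\to\nu\in(0,1],\qquad \theta_{t+1}-\theta_t=O(t^{-2}).$$

This covers every non-summable schedule $C_\alpha(t+3)^{-\nu}\ln^{-\nu'}(t+3)$ with $\nu\in(0,1]$ and $\nu'\ge0$. Put
$$s_t\doteq\sum_{k<t}\alpha_k,\qquad V_t\doteq\sum_{k\le t}\alpha_k^2.$$
Assumption LR gives $\alpha_t=t^{-\nu+o(1)}$. If $V_\infty=\infty$, then $\nu\le1/2$ and $V_t=t^{1-2\nu+o(1)}$.

Let $\Phi_s$ be the flow of $\dot w=h(w)$. A nonempty compact invariant set is *internally chain transitive* if the flow restricted to it has no proper attractor. If such a set meets the basin of an attractor, it lies in that attractor. We use the following form of the ODE method.

**Lemma 1** (Propositions 4.1 and 4.2, Remark 4.5 and Theorem 5.7 of Benaïm, 1999). *Let $x_{t+1}=x_t+\alpha_t(h(x_t)+N_{t+1}+b_{t+1})$, with $h$ Lipschitz and $\sum_t\alpha_t=\infty$. Suppose the $N_t$ are martingale differences, and that $\sup_t\mathbb E\|N_t\|^q<\infty$ and $\sum_t\alpha_t^{1+q/2}<\infty$ for some $q\ge2$. Suppose also that $b_t\to0$ and $\sup_t\|x_t\|<\infty$ a.s. Then almost surely the limit set of $\{x_t\}$ is internally chain transitive, and for every $\tau>0$,*
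$$\lim_{t\to\infty}\ \max_{k:\,0\le s_k-s_t\le\tau}\|x_k-\Phi_{s_k-s_t}(x_t)\|=0.$$

**Notations.** We write $\mathbb E_t$ for $\mathbb E[\cdot\mid\mathcal F_t]$, $\lambda_t$ for the law of $Z_t$, and $K_{t,n}$ for the transition kernel from $Z_t$ to $Z_{t+n}$. We set $\|\lambda\|_{TV}\doteq\sup_{|f|\le1}|\lambda f|$. A quantity is *negligible*, written $O(t^{-\infty})$, if it is $O(t^{-q})$ for every $q$. The symbol $\approx$ means equality up to a negligible term. The positive constants $c,C$ may change from line to line.

## 3. Square-Summable Learning Rates

The threshold can be seen in a case where everything is explicit.

**Example 1** (A noisy clock). Let $w_0=0$ and $w_{t+1}=w_t+\alpha_t(1+\xi_{t+1})$ on the circle $\mathbb R/2\pi\mathbb Z$. For every integer $k$,
$$\mathbb Ee^{ikw_t}=\exp\big(iks_t-k^2V_{t-1}/2\big).$$
If $V_\infty=\infty$, the law of $w_t$ tends to the uniform law. If $V_\infty<\infty$, it rotates forever.

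The second behavior occurs near every stable limit cycle of (SA).

**Theorem 2.** *Let Assumptions 2.1 and 2.2 hold. Let $\Gamma$ be a hyperbolic attracting periodic orbit near which $h$ is smooth. For every $\varepsilon>0$ there is $v>0$ such that, for all $w_0\in\Gamma$ and all positive nonincreasing learning rates with $V_\infty\le v$,*
$$\sup_{t\ge0}\mathbb E\|w_t-\Phi_{s_t}(w_0)\|\le\varepsilon.$$
*If $v$ is small enough and $\sum_t\alpha_t=\infty$, then $w_t$ does not converge in distribution, no limit point of its law is invariant under $\Phi$, and $\inf_t\|\mathbb Eh(w_t)\|>0$.*

The proof is in Appendix B. Smallness of $V_\infty$ is a matter of scale, since multiplying $H$ and $G$ by a constant has the same effect as multiplying the learning rates. So every square-summable schedule has a counterexample. Theorem 2 is of the same kind as the shadowing theorem of Benaïm (1996), and we include it to show that the results of the next section are sharp.

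## 4. Learning Rates That Are Not Square-Summable

Some randomness is needed for a positive result, because a deterministic recursion follows a stable cycle whether or not $V_\infty$ is finite.

**Assumption 4.1.** For all $w$ and $y$, the vector $H(w,y)$ lies in the range of $G(y)$. Moreover, $\sum_yG(y)G(y)^\top$ is positive definite.

This holds for $G=I$. It also allows noise of rank one at every step, as in $Q$-learning.

**Theorem 3** (Speed of the law). *Let Assumptions 2.1, 2.2, 4.1 and LR hold, and let $V_\infty=\infty$. There is a constant $C$ such that for all $t$,*
$$\|\lambda_{t+1}-\lambda_t\|_{TV}\le \frac{C\alpha_t}{\sqrt{V_t}}.$$

For $\alpha_t\propto t^{-\nu}$, the bound is $O(t^{-1/2})$ if $\nu<1/2$ and $O((t\ln t)^{-1/2})$ if $\nu=1/2$.

**Corollary 4** (Convergence in distribution). *Let the conditions of Theorem 3 hold.*

1. *The laws of $w_t$ are tight, and each of their limit points is invariant under $\Phi$.*
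2. *Suppose each internally chain transitive set $\Omega$ carries exactly one invariant probability measure $\rho_\Omega$. Then $w_t$ converges in distribution to $\mathbb E[\rho_\Omega]$, where $\Omega$ is the random limit set of $\{w_t\}$.*

Equilibria, periodic orbits, homoclinic loops and quasi-periodic tori each carry exactly one invariant probability measure. Neither hyperbolicity nor finiteness of the family of limit sets is required.

**Corollary 5** (Rate of invariance). *Let the conditions of Theorem 3 hold. For every $f\in C^2(\mathbb R^d)$ with bounded Hessian,*
$$\big|\mathbb E\langle\nabla f(w_t),h(w_t)\rangle\big|\le C_f\big(\alpha_t+V_t^{-1/2}\big).$$
*In particular, $\|\mathbb Eh(w_t)\|\le C(\alpha_t+V_t^{-1/2})$.*

The corollaries and the next two lemmas are proved in Appendix C. Both lemmas assume the conditions of Theorem 3.

**Lemma 6.** *There is $B$ such that $\mathbb E[(1+\|w_t\|)^q;\,\|w_t\|>B]$ is negligible for every $q\ge0$. The conclusions of Lemma 1 hold for $\{w_t\}$.*

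A general flow has no phase variable whose diffusion could be tracked as in Example 1. Instead we compare two ways of moving a block of $n$ steps forward in ODE time. One appends a step. The other starts one index earlier, which enlarges each learning rate slightly. Define
$$\Delta_1\doteq K_{t,n+1}-K_{t,n},\qquad \Delta_2\doteq K_{t,n}-K_{t+1,n},\qquad \zeta\doteq\nu/10.$$

**Lemma 7** (One block). *Let $t^\zeta/2\le n\le2t^\zeta$, let $g$ be measurable with $|g|\le1$, and let $\sigma^2\doteq K_{t,n}g^2-(K_{t,n}g)^2$. Uniformly in $n$, $g$ and starting points $(w,y)$ with $\|w\|\le B$,*

*(a) $|\Delta_1g|\le Cn^{-1/2}\sigma+O(t^{-\infty})$;*

*(b) $|\Delta_1g|\le n^{-1/4}K_{t,n}|g|+O(t^{-\infty})$;*

*(c) $|\Delta_2g-n\theta_t\Delta_1g|\le\theta_tn^{1/4}\sigma+O(t^{-\infty})$.*

Each term on the left of (c) can be of order $\theta_tn^{1/2}\sigma$. Their cancellation is what lets the proof reach borderline schedules such as $t^{-1/2}$ and $(t\ln t)^{-1/2}$.

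**Proof of Theorem 3.** Fix a large $T$ and a measurable $f$ with $|f|\le1$. For $t\le T$, put
$$g_t\doteq K_{t,T-t}f,\qquad u_t\doteq(\lambda_{t+1}-\lambda_t)g_t/\alpha_t.$$
We must show $|u_T|\le CV_T^{-1/2}$, with $C$ independent of $f$ and $T$.

Cut time into blocks, going backward from $T$. The block ending at $t'$ has length $n=\lfloor (t')^\zeta\rfloor$ and begins at $t=t'-n$. Stop at the first endpoint $t_*$ with $V_{t_*}\le V_T/2$. Since $\zeta<2\nu$, each block changes $V$ by a bounded amount. So $V_{t_*}\ge V_T/3$ for large $T$, and $t_*\to\infty$ as $T\to\infty$.

On a block $[t,t']$, apply Lemma 7 with $g=g_{t'}$ and put
$$v\doteq\lambda_t(\sigma^2)=\mathbb E\big(g_{t'}(Z_{t'})-g_t(Z_t)\big)^2.$$
The process $g_t(Z_t)$ is a martingale bounded by $1$, so $\sum_{\rm blocks}v\le1$. From $\lambda_{t'}=\lambda_tK_{t,n}$, $\lambda_{t'+1}=\lambda_tK_{t,n+1}=\lambda_{t+1}K_{t+1,n}$ and $g_t=K_{t,n}g$, we get the exact identities
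$$\alpha_{t'}u_{t'}=\lambda_t(\Delta_1g),\qquad \alpha_tu_t-\alpha_{t'}u_{t'}=\lambda_{t+1}(\Delta_2g).\tag{1}$$
By Lemma 6, starting points with $\|w\|>B$ contribute negligibly to all the integrals below.

**Step 1: $u$ is small at some endpoint.** Lemma 7(a) and (1) give
$$\alpha_{t'}|u_{t'}|\le\lambda_t|\Delta_1g|\le C\sqrt{v/n}+O(t^{-\infty}).\tag{2}$$
Since $V_{t'}-V_t\le Cn\alpha_{t'}^2$, it follows that $\sum_{\rm blocks}(V_{t'}-V_t)u_{t'}^2\le C$. The weights $V_{t'}-V_t$ add up to at least $V_T/2$. Hence some endpoint satisfies $|u_{t'}|\le CV_T^{-1/2}$.

**Step 2: $u$ is nearly constant.** Apply Lemma 7(b) to the block of length $\lfloor t^\zeta\rfloor$ that ends at $t$. For every $\phi$ with $|\phi|\le2$, this gives
$$|(\lambda_{t+1}-\lambda_t)\phi|\le Cn^{-1/4}\lambda_t|\phi|+O(t^{-\infty}).$$
Taking $\phi=\sigma$, and then $\phi=\Delta_1g$ together with (2), we obtain
$$\lambda_{t+1}(\sigma)\le C\sqrt v+O(t^{-\infty}),\qquad \lambda_{t+1}(\Delta_1g)\approx\alpha_{t'}u_{t'}+O(n^{-3/4}\sqrt v).$$
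Lemma 7(c) and (1) now yield
$$\alpha_tu_t\approx(1+n\theta_t)\,\alpha_{t'}u_{t'}+O(t^{-1}n^{1/4}\sqrt v).$$
Assumption LR gives $1+n\theta_t=\alpha_t/\alpha_{t'}+O(n^2/t^2)$, and by (2) this error is absorbed in the last term. Therefore
$$|u_t-u_{t'}|\le \frac{Cn^{1/4}}{t\alpha_t}\sqrt v+O(t^{-\infty}).$$
By the Cauchy–Schwarz inequality and $\sum_{\rm blocks} v\le1$,
$$\Big(\sum_{\rm blocks}|u_t-u_{t'}|\Big)^2\le C\sum_{k\ge t_*}\frac{k^{-\zeta/2}}{k^2\alpha_k^2}=t_*^{\,2\nu-1-\zeta/2+o(1)}\le\frac1{V_{t_*}}\le\frac3{V_T}$$
for large $T$. Together with Step 1, this gives $|u_T|\le CV_T^{-1/2}$. Enlarging $C$ covers the finitely many remaining $T$. ∎

## 5. Applications in Reinforcement Learning

**Problem Setup.** Consider an MDP with finite state and action spaces $\mathcal S$ and $\mathcal A$, transition function $p$, and discount factor $\gamma\in[0,1)$. Rewards are observed with Gaussian noise:
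$$R_{t+1}=r(S_t,A_t)+\sigma_R\xi_{t+1},\qquad\sigma_R>0.$$
Given features $x(s,a)\in\mathbb R^d$, linear $Q$-learning draws $A_t\sim\mu_{w_t}(\cdot|S_t)$ and sets
$$w_{t+1}=w_t+\alpha_t\Big(R_{t+1}+\gamma\max_ax(S_{t+1},a)^\top w_t-x(S_t,A_t)^\top w_t\Big)x(S_t,A_t).$$
The behavior policy is the tamed Gibbs policy of Meyn (2024), with $\epsilon\in(0,1)$ and $\kappa_0>0$:
$$\mu_w(a|s)=\frac\epsilon{|\mathcal A|}+(1-\epsilon)\frac{\exp(\kappa_wx(s,a)^\top w)}{\sum_b\exp(\kappa_wx(s,b)^\top w)},\qquad\kappa_w=\frac{\kappa_0}{\max(1,\|w\|)}.$$
The mean field $h(w)$ is the steady-state expected update under $\mu_w$. The equation $h(w)=0$ is the projected Bellman equation.

**Assumption 5.1.** Uniformly random actions give an irreducible and aperiodic chain on $\mathcal S$, and the features span $\mathbb R^d$.

**Theorem 8** (The last iterate of linear $Q$-learning). *Let Assumptions 5.1 and LR hold, with $V_\infty=\infty$. Let $\epsilon$ be sufficiently small and, given $\epsilon$, let $\kappa_0$ be sufficiently large. Then Theorem 3 and Corollaries 4 and 5 apply to linear $Q$-learning. In particular, $\mathbb Eh(w_t)\to0$, and for $\alpha_t=C_\alpha(t+3)^{-1/4}$,*
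$$\|\mathbb Eh(w_t)\|=O(t^{-1/4}).$$

**Proof.** Let $Y_{t+1}=(S_t,A_t,S_{t+1})$ range over the triples with $p(s'|s,a)>0$, and let $Y_0$ be any such triple ending in $S_0$. Let $H$ be the update with the mean reward, and let $G(s,a,s')=\sigma_Rx(s,a)$. Then $H(\cdot,y)$ is Lipschitz and is a scalar multiple of $G(y)$. Since the features span $\mathbb R^d$, Assumption 4.1 holds.

Since $\mu_w\ge\epsilon/|\mathcal A|$, every $P_w$ has the zero pattern given by uniform actions, and its nonzero entries are bounded below. The policy is a Lipschitz function of $w/\max(1,\|w\|)$, which gives the inequality in Assumption 2.1. So far no restriction on $\epsilon$ or $\kappa_0$ was needed.

The drift inequality in Assumption 2.2 holds for small $\epsilon$ and large $\kappa_0$ by Lemma 7 of Liu, Xie and Zhang (2025), which goes back to Lemma A.9 of Meyn (2024). ∎

The next example shows that the condition $V_\infty=\infty$ is exact. It also shows that the norm in Theorem 8 cannot be moved inside the expectation.

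**Example 2.** Let $d=2$ and $\mathcal A=\{-1,1\}$. Let $e_1,e_2$ be the standard basis and let $J$ be the rotation by a right angle. For $i\in\{1,2\}$ and $a\in\mathcal A$, the eleven states are as follows.

| State | Feature | Mean reward | Next state |
|---|---|---|---|
| hub $\mathsf o$ | $0$ | arbitrary | $\mathsf o,\mathsf d_1,\mathsf d_2$ with probabilities $\frac12,\frac14,\frac14$ |
| decision $\mathsf d_i$, under action $a$ | $ae_i$ | $\bar r$ | $\mathsf b_{i,a}$ |
| buffer $\mathsf b_{i,a}$ | $0$ | arbitrary | $\mathsf p_{i,a}$ |
| payoff $\mathsf p_{i,a}$ | $aJe_i$ | $\bar r$ | $\mathsf o$ |

The action taken matters only at the decision states.

**Theorem 9** (The threshold is exact). *Fix any $\gamma,\epsilon,\kappa_0,\sigma_R$. For large $\bar r$, Example 2 satisfies Assumptions 2.1, 2.2, 4.1 and 5.1, and its ODE has a limit cycle $\Gamma$ with the following properties under Assumption LR.*

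1. *Let $V_\infty=\infty$. From every $w_0$, the limit set of $\{w_t\}$ is almost surely all of $\Gamma$, and $w_t$ converges in distribution to the invariant probability measure on $\Gamma$.*
2. *Let $V_\infty<\infty$ and $w_0\in\Gamma$. With learning rates $c\alpha_t$, for any sufficiently small $c>0$, the iterates do not converge in distribution and $\inf_t\|\mathbb Eh(w_t)\|>0$.*

The proof is in Appendix D. Part 2 also holds for $\sigma_R=0$. The factor $c$ can be moved into the instance: multiply the features, the rewards and $\sigma_R$ by $\sqrt c$, and divide $\kappa_0$ by $\sqrt c$. Thus a schedule satisfying Assumption LR gives $\mathbb Eh(w_t)\to0$ on all instances satisfying Assumptions 2.2 and 5.1 *if and only if* it is not square-summable.

## 6. Related Work

**Invariant measures.** Table 1 lists the closest results. Benaïm and Schreiber (2000) prove that limit points of occupation measures are invariant. Bianchi and Rios-Zertuche (2021) give a version for differential inclusions, and Katselis (2026) studies Wasserstein rates. These results average over time, which hides the distinction between Theorems 2 and 3. Benaïm, Bouguet and Cloez (2017) do study marginal laws. Their convergence theorem requires the limiting semigroup to drive laws to a single equilibrium, which a flow with a periodic orbit does not do.

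| Work | Object | Limit cycles allowed | Conclusion |
|---|---|---|---|
| Liu, Xie and Zhang (2026) | last iterate | yes | approaches a ball |
| Benaïm and Schreiber (2000) | time averages | yes | limit points are invariant |
| Fort and Pagès (1999) | stationary laws, as a constant learning rate tends to 0 | yes | limit points are invariant |
| Benaïm, Bouguet and Cloez (2017) | law of the last iterate | no | converges |
| This work (Gaussian noise, $V_\infty=\infty$) | law of the last iterate | yes | limit points are invariant, with a rate |

*Table 1: Long-run results for stochastic approximation.*

**Learning rates.** Lauand and Meyn (2024) show that square-summability is unnecessary for convergence when the ODE is stable. Lauand, Kontoyiannis and Meyn (2023) analyze time averages of $h(w_t)$ for constant learning rates without assuming a GAS ODE. Corollary 5 concerns a single iterate and vanishing learning rates.

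**Chattering in RL.** Mehta and Meyn (2026) show that the projected Bellman equation can have several solutions under the tamed Gibbs policy. Cycling sample paths are known for urn processes (Benaïm and Hirsch, 1995), Monte Carlo policy iteration (Chen, 2026), and coarse $Q$-learning (arXiv:2612.17088). The existence of cycles is therefore not the new point of Example 2. Its purpose is to exhibit the threshold for the law.

**Origins of the argument.** Spreading a symmetry transformation thinly over many scales is the idea behind Pfister's (1981) proof of the Mermin–Wagner theorem. Mountford (1995) and Ramírez and Varadhan (1996) use small changes of speed to show that limit laws of one-dimensional particle systems are stationary. For homogeneous chains, closeness of consecutive laws is the subject of the zero–two law (Ornstein and Sucheston, 1970). In our setting, shifting the time index also changes the learning rates, and Lemma 7(c) is what accounts for this.

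## 7. Conclusion

Square-summable learning rates limit the total noise that an algorithm absorbs. Without a GAS ODE, this lets the algorithm remember its phase forever, so that even averages over independent runs can oscillate. When the squares are not summable, every limit law of the last iterate is invariant.

Three questions remain. Our positive results use the Gaussian component of the noise, and we have not proved them for deterministic rewards. Without unique ergodicity, we prove invariance of the limit laws but not their uniqueness. Finally, we do not know whether the exponent $1/4$ in Theorem 8 is optimal.

## Appendix A. Auxiliary Lemma

We remove the Markovian noise with the usual Poisson equation (Benveniste, Métivier and Priouret, 1990). Under Assumption 2.1, the chains $P_w$ mix geometrically and $\pi_w$ is bounded below, both uniformly in $w$. Let $\Pi_w$ be the matrix with all rows equal to $\pi_w$, and define
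$$\psi(w,\cdot)\doteq\sum_{k\ge1}(P_w^k-\Pi_w)H(w,\cdot)=\big((I-P_w+\Pi_w)^{-1}-I\big)H(w,\cdot).$$
Then $P_w(H+\psi)(w,\cdot)=\psi(w,\cdot)+h(w)$.

Both $h$ and $\psi$ are obtained by applying a bounded Lipschitz matrix function of $P_w$ to $H(w,\cdot)$. The denominator in Assumption 2.1 cancels the linear growth of $H$, so $h$ and $\psi$ are globally Lipschitz in $w$. Put
$$\tilde w_t\doteq w_t+\alpha_t\psi(w_t,Y_t),\qquad z_t\doteq\|\tilde w_t\|^2,\qquad\beta_t\doteq\alpha_t^2+\alpha_t-\alpha_{t+1}.$$

**Lemma 10.** *Let Assumptions 2.1 and 2.2 hold, and let the learning rates be positive and nonincreasing. There are constants $\bar\alpha,C,C_p>0$, independent of the learning rates, such that the following hold whenever $\alpha_t\le\bar\alpha$. The ratio $(1+\|\tilde w_t\|)/(1+\|w_t\|)$ lies in $[1/2,2]$, and*
$$\tilde w_{t+1}=\tilde w_t+\alpha_t\big(h(\tilde w_t)+N_{t+1}\big)+r_{t+1},\tag{3}$$
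*where $\mathbb E_tN_{t+1}=0$ and $\|N_{t+1}\|+\|r_{t+1}\|/\beta_t\le C(1+\|\tilde w_t\|)(1+\|\xi_{t+1}\|)$. Moreover, for all $p\ge1$,*
$$\mathbb E_tz_{t+1}\le(1-2c_1\alpha_t)z_t+2c_2\alpha_t+C\beta_t(1+z_t),\qquad\mathbb E_t|z_{t+1}-z_t|^p\le C_p\alpha_t^p(1+z_t)^p.\tag{4}$$

**Proof.** Identity (3) holds with
$$N_{t+1}=(H+\psi)(w_t,Y_{t+1})-\psi(w_t,Y_t)-h(w_t)+G(Y_{t+1})\xi_{t+1},$$
$$r_{t+1}=\alpha_{t+1}\psi(w_{t+1},Y_{t+1})-\alpha_t\psi(w_t,Y_{t+1})+\alpha_t\big(h(w_t)-h(\tilde w_t)\big).$$
The Poisson equation gives $\mathbb E_tN_{t+1}=0$. The norm bounds follow because $H$, $h$ and $\psi$ are Lipschitz. Squaring (3) and using Assumption 2.2 gives (4). ∎

## Appendix B. Proof of Section 3

**Proof of Theorem 2.** Near a hyperbolic attracting cycle, $\operatorname{dist}(\Phi_s(x),\Gamma)\le Ce^{-cs}\operatorname{dist}(x,\Gamma)$. The stable manifold of a point of $\Gamma$ is a smooth hypersurface transverse to the flow, which the period map sends into itself (Guckenheimer, 1975). The time needed to reach it defines a smooth asymptotic phase $\chi$ near $\Gamma$, with values in the unit circle of $\mathbb C$. This phase is injective on $\Gamma$ and satisfies $\chi(\Phi_s(x))=e^{i\omega s}\chi(x)$, where $2\pi/\omega$ is the period.

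For large fixed $S$, let $L(x)\doteq\int_0^S\operatorname{dist}(\Phi_s(x),\Gamma)^2\,ds$. Near $\Gamma$, this function is smooth, vanishes only on $\Gamma$, and satisfies $\langle\nabla L,h\rangle\le0$. Modify $\chi$ and $L$ outside a small neighborhood $\mathcal U$ of $\Gamma$ so that they are smooth on $\mathbb R^d$, constant outside a compact set, and $L\ge a_0>0$ off $\mathcal U$. Define
$$F(x,s)\doteq L(x)+|\chi(x)-e^{i\omega s}\chi(w_0)|^2,\qquad F_t\doteq F(\tilde w_t,s_t).$$
The function $F$ has bounded first and second derivatives, and $\partial_sF+\langle\nabla_xF,h\rangle\le0$ on $\mathcal U$.

Take $v$ small enough that Lemma 10 applies at all times. Taylor's formula and (3) give $\mathbb E_tF_{t+1}\le F_t+C\beta_t$ on $\{F_t<a_0\}$. Also $F_0\le C\alpha_0$ and $\sum_t\beta_t\le v+\sqrt v$. For $a\le a_0$, stop the process $F_t+C\sum_{k\ge t}\beta_k$ when $F_t$ first reaches $a$. The result is a nonnegative supermartingale, so
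$$\Pr\big(\sup_tF_t\ge a\big)\le C\sqrt v/a.$$
By compactness, we can choose $a$ so that $F(x,s)<a$ implies $\|x-\Phi_s(w_0)\|\le\varepsilon/2$, uniformly in $w_0\in\Gamma$.

By (4), the numbers $m_t\doteq1+\mathbb Ez_t$ satisfy $m_{t+1}\le(1+C\beta_t)\max\{m_t,1+c_2/c_1\}$. Second moments are therefore bounded, uniformly in $t$ and in small $v$. The Cauchy–Schwarz inequality and $\mathbb E\|w_t-\tilde w_t\|\le C\sqrt v$ now give the first claim.

Take $\varepsilon$ small. Then
$$\|\mathbb Eh(w_t)\|\ge\min_\Gamma\|h\|-\operatorname{Lip}(h)\,\varepsilon>0.$$
By uniform integrability, every limit law $\rho$ has $\int h\,d\rho\ne0$. An invariant law with a finite first moment has $\int h\,d\rho=0$, as one sees by differentiating $\int\Phi_s\,d\rho$ at $s=0$. So no limit law is invariant.

Finally, $\Phi_{s_t}(w_0)$ accumulates at every point of $\Gamma$. If $2\varepsilon<\operatorname{diam}\Gamma$, then $\mathbb Ew_t$ does not converge, and by uniform integrability neither does the law. ∎

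## Appendix C. Proof of Section 4

### C.1 Proof of Lemma 6

We use the truncation from Theorem 3 of Liu, Xie and Zhang (2026), with a high power in place of the square. Since $\nu\le1/2$, we have $\theta_t=o(\alpha_t)$ and $\beta_t=O(\alpha_t^2)$. Put $\bar z\doteq1+2c_2/c_1$ and $x_t\doteq(z_t-\bar z)^+$. For large $t$, (4) gives
$$\mathbb E_tz_{t+1}\le z_t-c_1\alpha_t(z_t-\bar z).$$
For $p\ge3$ and large $t$, Taylor's formula, (4) and Young's inequality yield
$$\begin{aligned}\mathbb E_tx_{t+1}^p&\le(1-pc_1\alpha_t)x_t^p+C_p\big(\alpha_t^2x_t^{p-2}(1+x_t)^2+\alpha_t^p(1+x_t)^p\big)\\&\le(1-c_1\alpha_t)x_t^p+C_p'\alpha_t^{1+p/2}.\end{aligned}$$
All moments are finite at each fixed time, and $\theta_t=o(\alpha_t)$. Induction therefore gives $\mathbb Ex_t^p=O(\alpha_t^{p/2})$.

Choose $B$ so that, for large $t$, $\|w_t\|>B$ implies $x_t\ge1$. On that event $1+\|w_t\|\le Cx_t$. Since $p$ is arbitrary, the first claim follows.

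The Borel–Cantelli lemma now gives $\sup_t\|w_t\|<\infty$ a.s. In (3), the $N_t$ are bounded in every $L^q$. Also $\mathbb E\|r_{t+1}/\alpha_t\|^q=O(\alpha_t^q)$ is summable for large $q$, so $r_{t+1}/\alpha_t\to0$ a.s. Lemma 1 applies to $\{\tilde w_t\}$, and $w_t-\tilde w_t\to0$ a.s. ∎

### C.2 Proof of Lemma 7

Fix the starting point $(w,y)$. Write $\alpha=\alpha_t$, $\theta=\theta_t$, $P=P_w$, $\pi=\pi_w$ and $h=h(w)$. Put $\ell\doteq2\lceil\ln^2t\rceil$. We write $\tilde O(a)$ for a quantity bounded by $C\ell^Ca$, with the uniformity stated in the lemma. We may take $t$ large, so that $1/t\le\alpha$, $\theta\le\alpha$ and $\alpha=n^{-10+o(1)}$. By Assumption 4.1, $H(\cdot,y)=G(y)\delta(\cdot,y)$, where $\delta\doteq G^+H$ is Lipschitz and $G^+$ is the pseudoinverse.

**Step 1: Freezing the weight.** Describe a path of $k\in\{n,n+1\}$ steps by $(y_i,\eta_i)_{1\le i\le k}$, with $y_0=y$ and positions
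$$w^i\doteq w+\alpha\sum_{j\le i}G(y_j)\eta_j.$$
If step $i$ uses the learning rate $\alpha e^{-b_i}$, then $\eta_i=e^{-b_i}(\delta(w^{i-1},y_i)+\xi_i)$. The path therefore has density
$$\prod_{i\le k}P_{w^{i-1}}(y_{i-1},y_i)\,(2\pi)^{-m/2}\exp F\big(b_i,\delta(w^{i-1},y_i),\eta_i\big),\qquad F(b,\delta,\eta)\doteq mb-\tfrac12\|e^b\eta-\delta\|^2.$$
We use three instances of this formula.

- The density $q_{t,k}$ has $b_i=\ln(\alpha_t/\alpha_{t+i-1})=O(n/t)$. Its endpoint law is $K_{t,k}$.
- The density $q_{t+1,n}$ has $b_i+\theta_{t+i-1}$ in place of these $b_i$. Its endpoint law is $K_{t+1,n}$.
- For $b\in\{0,\theta\}$, the frozen density $\bar q^{\,b}_k$ has $b_i\equiv b$, and $w$ in place of every $w^{i-1}$. Call its endpoint law $\bar K^b_k$.

The endpoint $(w^k,y_k)$ is the same function of the path in each case. By the common zero pattern, densities of equal length vanish on the same paths.

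Let $\mathcal E\doteq\{\max_i\|\eta_i\|\le\ell\}$. As long as the earlier $\eta_j$ obey this bound, $\|w^{i-1}-w\|\le C\alpha n\ell\le1$ and hence $\|\eta_i\|\le C+\|\xi_i\|$. So $\mathcal E^c$ has negligible probability under each density.

On $\mathcal E$, the derivatives of $F$ in $(b,\delta)$ up to order two are $\tilde O(1)$. Replacing $w^{i-1}$ by $w$ changes $\delta$, and the logarithm of each nonzero transition probability, by $\tilde O(\alpha n)$. Also $\theta_{t+i-1}=\theta(1+O(n/t))$. Put $\Lambda\doteq\sum_{i\le n}\partial_bF(0,\delta(w,y_i),\eta_i)=\tilde O(n)$. On $\mathcal E$ we then have
$$\ln\frac{q_{t,k}}{\bar q^{\,0}_k}=\tilde O(\alpha n^2),\qquad\ln\frac{q_{t+1,n}}{q_{t,n}}=\theta\Lambda+\tilde O(\theta\alpha n^2),\qquad\ln\frac{\bar q^{\,\theta}_n}{\bar q^{\,0}_n}=\theta\Lambda+\tilde O(\theta^2n).$$
Thus both $q_{t,n}-q_{t+1,n}$ and $\bar q^{\,0}_n-\bar q^{\,\theta}_n$ equal $\bar q^{\,0}_n\big(-\theta\Lambda+\tilde O(\theta\alpha n^3)\big)$. Integrating against $g$ gives
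$$K_{t,k}g\approx\bar K^0_kg+O(n^{-1})\bar K^0_k|g|,\qquad\Delta_2g\approx(\bar K^0_n-\bar K^\theta_n)g+O(\theta)\bar K^0_n|g|.\tag{5}$$

**Step 2: A common reference measure.** Let $(Y_i)$ now denote the chain with matrix $P$ started at $y$, and put
$$X_k\doteq\sum_{i=1}^k\big(H(w,Y_i)+G(Y_i)\xi_i\big),\qquad\hat g(x,y')\doteq g(w+\alpha x,y').$$
Then $\bar K^b_kg=\mathbb E\hat g(e^{-b}X_k,Y_k)$.

Split the path into a head of $j$ steps and a tail of $n-\ell$ steps. Thus $j=\ell$ for $k=n$, and $j=\ell+1$ for $k=n+1$. To represent the tail, take an independent stationary chain $Y'_0,\dots,Y'_{n-\ell}$ with its own Gaussian noise $\xi'_i$, and put
$$M\doteq\sum_{i=1}^{n-\ell}H(w,Y'_i),\qquad U\doteq\sum_{i=1}^{n-\ell}G(Y'_i)\xi'_i,\qquad\Sigma\doteq\sum_{i=1}^{n-\ell}G(Y'_i)G(Y'_i)^\top.$$
By the Markov property,
$$\bar K^b_kg=\mathbb E\left[\frac{\mathbb 1\{Y_j=Y'_0\}}{\pi(Y'_0)}\,\hat g\big(e^{-b}(X_j+M+U),Y'_{n-\ell}\big)\right].$$
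We always have $\Sigma\preceq CnI$. Except with negligible probability,
$$\Sigma\succeq cnI,\qquad\|M-nh\|\le\ell\sqrt n.\tag{6}$$
This follows from Assumption 4.1 and Azuma's inequality, applied to the martingales given by the Poisson equations for $H(w,\cdot)$ and $GG^\top$. By Gaussian tail bounds, $\|X_j\|\le\ell^2$ except with negligible probability.

Condition on a path $Y'$ satisfying (6), and on a head with $X_j=x$ and $\|x\|\le\ell^2$. Then $U\sim N(0,\Sigma)$. Write $\|a\|_*^2\doteq a^\top\Sigma^{-1}a$. The density of $e^{-b}(x+M+U)$ relative to that of $M+U$, evaluated at $M+U$, is
$$\mathcal R_b(x)=\exp\Big(db-\tfrac12\big\|U-x+(e^b-1)(M+U)\big\|_*^2+\tfrac12\|U\|_*^2\Big).$$
The mass of $\mathcal R_b(x)$ on $\{\|U\|>\ell\sqrt n\}$ equals the probability that $\|e^{-b}(x+M+U)-M\|>\ell\sqrt n$. This is negligible, because $\|x\|+\theta\|M\|=o(\sqrt n)$.

Let $\mathcal G$ be the event that (6) holds and $\|U\|\le\ell\sqrt n$. Write $\mathsf E[\cdot]\doteq\mathbb E[\,\cdot\,;\mathcal G]$ and $\Xi\doteq\hat g(M+U,Y'_{n-\ell})$. We have shown
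$$\bar K^b_kg\approx\mathsf E\left[\Xi\,\frac{\mathbb 1\{Y_j=Y'_0,\ \|X_j\|\le\ell^2\}}{\pi(Y'_0)}\,\mathcal R_b(X_j)\right].\tag{7}$$

**Step 3: Expansion.** On $\mathcal G$, the vector $W\doteq\Sigma^{-1}U$ is $\tilde O(n^{-1/2})$, and
$$\mathcal R_0(x)=\exp\big(\langle x,W\rangle-\tfrac12\|x\|_*^2\big)=1+\langle x,W\rangle+\tilde O(n^{-1}).$$
Since $M+U=nh+\tilde O(\sqrt n)$, we also have
$$\ln\frac{\mathcal R_\theta(x)}{\mathcal R_0(x)}=d\theta-(e^\theta-1)(M+U)^\top\Sigma^{-1}(U-x)+O(\theta^2n)=-n\theta\langle h,W\rangle+\tilde O(\theta).$$
Consequently,
$$\mathcal R_0(x)-\mathcal R_\theta(x)=n\theta\langle h,W\rangle+\tilde O(\theta).$$

We now average over the head. Geometric mixing gives $\Pr(Y_j=y')\approx\pi(y')$. Define
$$a_j(y')\doteq\frac{\mathbb E[X_j;\,Y_j=y']}{\pi(y')}=\frac1{\pi(y')}\sum_{i=1}^j\sum_{y''}P^i(y,y'')H(w,y'')P^{j-i}(y'',y')=O(\ell).$$
Compare these sums for $j=\ell$ and $j=\ell+1$. Their first $\ell/2$ terms agree up to negligible errors, because there $P^{j-i}\approx\Pi_w$. Their last $\ell/2$ terms also agree, because there $P^i\approx\Pi_w$. The longer sum has one extra middle term, in which both powers of $P$ have mixed. Hence
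$$a_{\ell+1}(y')-a_\ell(y')\approx h.\tag{8}$$
Substituting the expansions into (7) gives
$$\begin{aligned}\bar K^0_kg&\approx\mathsf E\big[\Xi\,(1+\langle a_j(Y'_0),W\rangle)\big]+\tilde O(n^{-1})\,\mathsf E|\Xi|,\\(\bar K^0_n-\bar K^\theta_n)g&\approx n\theta\,\mathsf E[\Xi\langle h,W\rangle]+\tilde O(\theta)\,\mathsf E|\Xi|.\end{aligned}\tag{9}$$

**Step 4: Conclusion.** Apply (5) and (9) to $|g|^p$ for $p=1,2$. This shows that $K_{t,k}|g|^p$ and $\bar K^0_k|g|^p$ both equal $(1+o(1))\mathsf E|\Xi|^p$, up to negligible terms. Combining (5), (8) and (9) then yields
$$\Delta_1g\approx\mathsf E[\Xi\langle h,W\rangle]+\tilde O(n^{-1})\,\mathsf E|\Xi|,\qquad\Delta_2g-n\theta\Delta_1g\approx\tilde O(\theta)\,\mathsf E|\Xi|.\tag{10}$$
Part (b) follows from the first relation and $W=\tilde O(n^{-1/2})$.

Both $\Delta_1$ and $\Delta_2$ annihilate constants. For (a) and (c), we may therefore replace $g$ by $g-K_{t,n}g(w,y)$, which is bounded by $2$. Then $\mathsf E\,\Xi^2\le2\sigma^2+O(t^{-\infty})$, and (c) follows from the second relation in (10). Finally,
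$$\mathsf E\|W\|^2\le\mathbb E\big[\operatorname{tr}\Sigma^{-1};\,\Sigma\succeq cnI\big]\le C/n,$$
so the Cauchy–Schwarz inequality gives (a). ∎

### C.3 Proof of Corollary 4

Tightness follows from Lemma 6. Fix $\tau>0$ and a bounded Lipschitz function $f$. Let $k$ be the last index with $s_k\le s_t+\tau$. Theorem 3 gives $\|\lambda_k-\lambda_t\|_{TV}\le C\tau V_t^{-1/2}\to0$. Lemma 6 gives $w_k-\Phi_\tau(w_t)\to0$ a.s. Therefore
$$\mathbb Ef(\Phi_\tau(w_t))-\mathbb Ef(w_t)\to0,$$
which proves part 1.

Put $f_S\doteq S^{-1}\int_0^Sf\circ\Phi_\tau\,d\tau$. Integrating the last display over $\tau$ gives $\mathbb Ef_S(w_t)-\mathbb Ef(w_t)\to0$ for each fixed $S$. On a uniquely ergodic compact set, time averages of a continuous function converge uniformly. So almost surely,
$$e_S\doteq\limsup_t|f_S(w_t)-\rho_\Omega f|\le\sup_\Omega|f_S-\rho_\Omega f|\to0\qquad(S\to\infty).$$
In particular, $\rho_\Omega f$ is measurable. Fatou's lemma gives $\limsup_t|\mathbb Ef(w_t)-\mathbb E\rho_\Omega f|\le\mathbb Ee_S$. The right side tends to $0$ as $S\to\infty$ by bounded convergence. ∎

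### C.4 Proof of Corollary 5

By (3), Lemma 6 and $\beta_t=O(\alpha_t^2)$,
$$\mathbb Ef(\tilde w_{t+1})-\mathbb Ef(\tilde w_t)=\alpha_t\mathbb E\langle\nabla f(w_t),h(w_t)\rangle+O(\alpha_t^2).$$
Put $f^t(w,y)\doteq f(w+\alpha_t\psi(w,y))$. The left side equals $(\lambda_{t+1}-\lambda_t)f^t+O(\alpha_t-\alpha_{t+1})$. The functions $f^t$ grow at most quadratically, uniformly in $t$. Use Theorem 3 on $\{\|w\|\le B\}$ and Lemma 6 on its complement. This bounds the left side by $O(\alpha_tV_t^{-1/2}+\alpha_t^2)$, and dividing by $\alpha_t$ gives the first claim. Linear functions $f$ give the second. ∎

## Appendix D. Proof of Section 5

We prove Theorem 9 in three steps.

**The mean field.** Under every policy, the hub has stationary probability $2/5$ and each decision state has $1/10$. The payoff state $\mathsf p_{i,a}$ has stationary probability $\mu_w(a|\mathsf d_i)/10$. The mean action at $\mathsf d_i$ is
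$$\bar a_i(w)=(1-\epsilon)\tanh(\kappa_ww_i),$$
where $w_i$ denotes the $i$-th coordinate of $w$. Every state with a nonzero feature is followed by a state with zero features, so the bootstrap term vanishes. Summing over decision and payoff states gives
$$h(w)=\frac{\bar r}{10}(I+J)\bar a(w)-\frac w5.$$
Since $\bar a$ is bounded, Assumption 2.2 holds. Assumption 5.1 is immediate. Assumptions 2.1 and 4.1 follow as in the proof of Theorem 8.

**The limit cycle.** We claim that $\langle w,\bar a\rangle>|\langle Jw,\bar a\rangle|$ for $w\ne0$. By symmetry, assume $|w_1|\ge|w_2|$. Then $|\bar a_1|\ge|\bar a_2|$, and each $\bar a_i$ has the sign of $w_i$. Hence
$$|w_1\bar a_2-w_2\bar a_1|\le\max\{|w_1\bar a_2|,|w_2\bar a_1|\}\le w_1\bar a_1.$$
If $w_2\ne0$, the right side is less than $\langle w,\bar a\rangle$. If $w_2=0$, the left side is zero. This proves the claim.

It follows that $(I+J)\bar a(w)$ has positive radial and angular components. The ratio $\langle w,(I+J)\bar a\rangle/\|w\|^2$ tends to $(1-\epsilon)\kappa_0$ at the origin, so it is bounded away from zero on the punctured unit disc. Choose $\bar r$ so large that
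$$\langle w,h(w)\rangle>0\quad\text{for }0<\|w\|\le1.\tag{11}$$
Every nonzero orbit then enters $\{\|w\|>1\}$ and stays there.

In that region $h$ is smooth, and $\bar a$ depends only on the polar angle $\varphi$. With $\varrho=\|w\|$, the ODE reads
$$\dot\varrho=f_1(\varphi)-\varrho/5,\qquad\dot\varphi=f_2(\varphi)/\varrho,$$
for smooth periodic functions $f_1>1/5$ and $f_2>0$. The variable $u=1/\varrho$ satisfies the linear equation
$$\frac{du}{d\varphi}=\frac{1/5-f_1(\varphi)u}{f_2(\varphi)}.$$
Its return map is affine, sends $[0,1]$ into $(0,1)$, and has slope $\exp(-\int_0^{2\pi}f_1/f_2)<1$. The fixed point gives a hyperbolic cycle $\Gamma$ that attracts every nonzero orbit. Part 2 now follows from Theorem 2. Moreover, the only internally chain transitive sets are $\{0\}$ and $\Gamma$.

**Escape from the origin.** Let $V_\infty=\infty$. By Lemma 6 and Corollary 4, part 1 follows once we show $\Pr(w_t\to0)=0$.

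Let $I_t$ indicate that $S_t$ is a decision state. The reward noise gives $\mathbb E_t\|N_{t+1}\|^2\ge\sigma_R^2I_t$. Squaring (3) and using (11), we get, for large $t$ on $\{\|\tilde w_t\|\le1\}$,
$$\mathbb E_tz_{t+1}-z_t\ge\alpha_t^2\big(\sigma_R^2I_t-C\|\tilde w_t\|-C\alpha_t\big).$$
The type of $S_t$ (hub, decision, buffer or payoff) is a four-state Markov chain that does not depend on the weights. Its Poisson equation gives a bounded function $\phi$ with $\mathbb E_t\phi(S_{t+1})-\phi(S_t)=1/5-I_t$. Put $z'_t\doteq z_t+\sigma_R^2\alpha_t^2\phi(S_t)$. Since $\alpha_{t+1}/\alpha_t\to1$, there is $\varepsilon>0$ such that for all large $t$,
$$\mathbb E_tz'_{t+1}-z'_t\ge\sigma_R^2\alpha_t^2/10\quad\text{on }\{\|\tilde w_t\|\le\varepsilon\}.$$

Fix a large $t_1$, and let $\tau$ be the first $t\ge t_1$ with $\|\tilde w_t\|>\varepsilon$. Summing the tail bound of Lemma 6 over $t$ gives $\mathbb E\sup_t|z'_t|<\infty$. Optional stopping then gives
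$$\sum_{t\ge t_1}\alpha_t^2\Pr(\tau>t)<\infty.$$
Since $V_\infty=\infty$, we have $\tau<\infty$ a.s. As $t_1$ was arbitrary, $\Pr(w_t\to0)=0$. ∎
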